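Claude

*Autonomous unpublished manuscript*

**UDC** 519.85

# Gradient-free federated learning in $l_p$-geometry: linear speedup on $B$ machines in $\tilde\Theta(B)$ communication rounds

**Abstract.** We study non-smooth convex stochastic problems that are Lipschitz in the $l_p$-norm, $1\le p\le2$, including problems on the simplex. Only pairs of function values are observed, with adversarial noise. Known federated methods for these problems need a number of communication rounds that is polynomial in the inverse accuracy. We prove that, for a wide range of $B$, $\tilde O(B)$ rounds suffice to divide a near-optimal number of oracle calls evenly among $B$ machines. The admissible noise level is preserved up to logarithms. The method replaces averaging over a ball by an entropic smoothing with an adaptive kernel, and the machines estimate its gradient by mirror Langevin steps. For every $p\in[1,2]$, a lower bound shows that the number of rounds is optimal up to logarithms once the dimension and the inverse accuracy exceed fixed powers of $B$.

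**Keywords:** gradient-free methods, inexact oracle, federated learning, non-Euclidean geometry, lower bounds.

## 1. Introduction

Consider the problem
$$\min_{x\in Q\subset\mathbb R^d} f(x):=\mathbb E_\xi f(x,\xi),\tag{1}$$
where $f$ is convex and $M$-Lipschitz in the $l_p$-norm and $Q$ has $l_p$-diameter at most $R$. It is solved to accuracy $\varepsilon$ by $B$ machines in $N$ communication rounds. Each machine makes $K$ two-point oracle calls per round, so the total is $T=NKB$. Write $\bar\varepsilon=\varepsilon/(MR)$.

Our starting point is the paper of Alashqar, Gasnikov, Dvinskikh and Lobanov [1], which carries the smoothing scheme of [2] over to this architecture. Its Theorem 1 involves the Euclidean Lipschitz constant $M_2$, whose worst-case value on our class is $d^{1/p-1/2}M$. With this value, the theorem gives for the minibatch method
$$N=\tilde O\Big(\frac{d^{1/(2p)}}{\bar\varepsilon}\Big),\qquad T=\tilde O\Big(\frac d{\bar\varepsilon^2}\Big),\qquad \Delta\sim\frac{\varepsilon^2}{d^{1/p}MR},\tag{2}$$
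where $\Delta$ is the admissible noise level. This order of $T$ is optimal (see [3] and Theorem 2 below). The other methods in that theorem either use one machine or require a quadratic objective. This agrees with the smooth first-order theory, where the better of the minibatch and single-machine methods is essentially optimal [4]. Whether local steps and parallel machines can be useful together is left open in [1].

The recent paper [5] still lists $d^{1/4}/\bar\varepsilon$ as the best known number of rounds for the Euclidean two-point problem. Local two-point steps are analysed in [6], in the Euclidean case and with a number of rounds polynomial in $1/\bar\varepsilon$. With a gradient oracle, ball acceleration gives $d^{1/3}\bar\varepsilon^{-2/3}$ rounds for $p=2$ [7, 8].

We replace $N$ in (2) by $\tilde O(B)$ and keep $T$ and $\Delta$. The main difficulty is the case $p<2$, in particular $p=1$. The smoothing kernel must then be wide along coordinates that are not known in advance. The server learns them gradually, while heavy tails of the kernel let a machine use a new coordinate within a single round.

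Several ingredients come from earlier work. The smoothing is a non-Euclidean form of local entropy [9]. The local chain is that of [10], and our analysis of it adapts the transport arguments of [11, 12]. Poisson rejection sampling goes back to [13], and sampling from stochastic function values is developed in [14–16]. Extracting a linear term by a signed kernel is an idea from [17, 18]. The server uses the recursion of [19], with scales that grow with the distance travelled, as in [20]. The lower bound builds on Nemirovski's function [21], the wall function of [7] and the van Trees argument [22].

## 2. Main contribution and structure

- For every $p\in[1,2]$ and $B\le\min\{d,\,d^{1/4}\bar\varepsilon^{-1/2}\}$, we construct a method with $N=\tilde O(B)$ and with $T$ and $\Delta$ as in (2) up to logarithms (Theorem 1).
- We prove a lower bound for all randomized methods and all $p\in[1,2]$ (Theorem 2). For $d\ge\tilde\Omega(N^3)$ and $K\ge dN^3$, the two theorems determine the minimax error:
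$$\tilde\Theta\Big(\frac{MR}N\sqrt{\frac dK}+MR\sqrt{\frac d{NKB}}\Big).$$

Our assumptions differ from those of [1]. We require every realization to be Lipschitz on $\mathbb R^d$, whereas [1] uses a mean-square bound near $Q$. We do not require convex realizations, and those in the lower bound are not convex. We also do not exploit a value of $M_2$ below the worst case. The powers of the logarithms are large and have not been optimized.

Section 3 describes the smoothing scheme. Section 4 gives the federated method and the theorems. The lemmas are proved in Section 5 and the theorems in the Appendix.

## 3. Smoothing scheme

### 3.1. Notation and assumptions

Let $1/p+1/q=1$, and let $\odot$ be the coordinatewise product. The letters $C,c$ denote positive absolute constants. The set $Q$ is convex and compact, $x_*$ solves (1), and $f_*=f(x_*)$. By $\pi_Q$ we denote an $l_p$-projection onto $Q$.

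**Assumption 1.** The function $f$ is convex, and $|f(x,\xi)-f(y,\xi)|\le M\|x-y\|_p$ for all $x,y\in\mathbb R^d$ and all $\xi$.

**Assumption 2.** A call at $(x,x')$ draws a fresh $\xi$ and returns $f(x,\xi)+\delta(x)$ and $f(x',\xi)+\delta(x')$. Here $\delta$ is an unknown Borel function with $|\delta|\le\Delta$.

For the upper bound, normalize $M=1$, $R=1/2$, $0\in Q$, $\varepsilon\le1/2$. Put $n=\lceil C_0\ln(2d/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. We may assume $p\le2-1/n$, since lowering $p$ to this value preserves $M$ and at most doubles $R$ and $d^{1/p}$. For $1\le B\le d$ set
$$\alpha=\frac1{2B},\quad \tau_*=\frac\varepsilon{n^6},\quad \gamma=\frac{\tau_*}{d^{1/p}},\quad \Lambda=\frac{3\alpha}{\tau_*},\quad \eta=\frac{n^{-12}}{B^2+d\Lambda^2},\quad S=\Big\lceil\frac n\eta\Big\rceil,\tag{3}$$
and assume $\Delta\le\gamma\tau_*n^{-9}$.

A quantity is *polynomial* if it is at most $(dn/\varepsilon)^C$. It is *negligible* if it is at most a polynomial times $e^{-cn}$. By the choice of $C_0$, a negligible quantity is smaller than any inverse polynomial we need. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

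Put $\bar f(x,\xi)=f(x,\xi)+\operatorname{dist}_p(x,Q)$, with mean $\bar f(x)$. For $e\sim\mathcal N(0,I)$ define
$$f_\gamma(x)=\mathbb E\bar f(x+\gamma e),\qquad G(x)=\nabla_x\mathbb E(\bar f+\delta)(x+\gamma e).$$
The function $f_\gamma$ is convex and 2-Lipschitz. Since $\mathbb E\|e\|_p\le d^{1/p}$ and $G-\nabla f_\gamma=\mathbb E[\delta(x+\gamma e)e]/\gamma$,
$$f_*\le f(\pi_Qx)\le\bar f(x)\le f_\gamma(x)\le\bar f(x)+2\tau_*,\qquad \|G-\nabla f_\gamma\|_q\le\tau_*n^{-9}.\tag{4}$$

### 3.2. Smooth approximation

The kernel depends on a vector of scales $\mu\in[d^{-1/p},1]^d$. Define $\varphi(z)=\varphi_\mu(z)=\sum_i\varphi_i(z_i)$ by
$$\varphi_i(0)=\varphi_i'(0)=0,\qquad \varphi_i''(z_i)=r_i^{p-2},\qquad r_i=\min\{1,\max\{\mu_i,|z_i|\}\}.$$
Each $\varphi_i''$ is even, takes values in $[1,d]$, and is non-increasing in $|z_i|$ and in $\mu_i$. Let $\varphi^*$ be the convex conjugate and $\theta=\nabla\varphi(z)$. Integrating and using $1+\ln d\le n$, we get
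$$|\theta_i|\le n|z_i|r_i^{p-2},\qquad \tfrac12\sum_i z_i^2r_i^{p-2}\le\varphi^*(\theta)\le\varphi(z)\le n\sum_i z_i^2r_i^{p-2}.\tag{5}$$
In particular,
$$\|z\|_2^2\le2\varphi(z),\qquad \max\{\|z\|_p^p,\|r\|_p^p\}\le\|\mu\|_p^p+2\varphi(z),\qquad \varphi(z)\le n\ \text{ if }\|z\|_p\le1.\tag{6}$$

For a random vector $z$, let $h(z)$ be its differential entropy divided by $d$. For $y\in\mathbb R^d$ and $\tau\in[\tau_*,1]$ put
$$U(z)=\frac{f_\gamma(y+\alpha z)-f_*}\tau,\qquad \mathcal E_y(z)=\mathbb E[U(z)+\varphi(z)]-h(z)+2,\qquad F_{\tau,\mu}(y)=\inf_z\mathcal E_y(z).$$
The infimum is over random vectors with finite entropy and finite second moment. We write $F$ when $\tau$ and $\mu$ are fixed.

**Lemma 1.** *The following hold.*

1. *$\mathcal E_y(z)\ge\mathbb E[U(z)+\frac12\varphi(z)]\ge0$.*
2. *$F(y+\alpha v)+F(y-\alpha v)\le2F(y)+2\varphi(v)$.*
3. *$F_{\tau,\mu}$ is non-increasing in $\mu$, and $(1-\alpha)F_{(1-\alpha)\tau,\mu}\le F_{\tau,\mu}$.*
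4. *$F(x)\le(f(x)-f_*)/\tau+2n$ for $x\in Q$.*

The proof is in Section 5.1.

### 3.3. Randomization with two-point feedback

A few calls are not enough to estimate the vector $G(x)$. They are enough to generate a Gaussian vector whose mean is a small multiple of it.

**Lemma 2.** *Let $x,b\in\mathbb R^d$, and suppose that $\|b\odot u\|_p\le n^{-2}\|u\|_2$ for all $u$. With at most $n^2$ calls one can generate a vector whose law is within negligible total variation distance of $\mathcal N(-b\odot G(x),I)$.*

The proof is in Section 5.2.

### 3.4. Smoothing algorithm

Fix $(y,\tau,\mu)$ and let $J(z)=\frac\alpha\tau G(y+\alpha z)$. By (4),
$$\|J\|_q\le\Lambda,\qquad\|J-\nabla U\|_q\le\alpha n^{-9}.\tag{7}$$
The *local chain* starts at $\theta_0=0$ and makes $S$ steps
$$\theta_{k+1}=(1-\eta)\theta_k-\eta J(z_k)+\sqrt{2\eta}\,\sigma_k\odot u_k,\qquad z_k=\nabla\varphi^*(\theta_k),\qquad \sigma_{k,i}^2=\frac{\varphi_i''(z_{k,i})}d,\tag{8}$$
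with independent $u_k\sim\mathcal N(0,I)$. Put $g=-\mathbb E\theta_S$ and $\bar z=\frac1S\sum_{k<S}z_k$. Let $\hat g$ be the average of $-\theta_S$ over $n^{20}B$ independent chains.

**Lemma 3.** *Suppose that $F(y)\le n^5$ and $\|\mu\|_p^p\le n^5$.*

1. *W.o.p., $\max_{k\le S}\varphi(z_k)\le n^8$ and $U(\bar z)\le Cn^5$. Also $\mathbb E\varphi(z_k)\le n^8$ for all $k\le S$.*
2. *For every $v$ with $F(y+\alpha v)\le n^5$,*
$$F(y+\alpha v)\ge F(y)+\langle g,v\rangle-\alpha(1+\|v\|_p).$$
3. *W.o.p., $\varphi^*(\hat g-g)\le\alpha$ and $\|\hat g-g\|_q\le\sqrt\alpha$.*

The proof is in Section 5.3. The error in part 2 is of order $\alpha$, which is why acceleration over $\tilde O(1/\alpha)$ rounds can tolerate it.

Step (8) is the same as $\theta_{k+1}=(1-\eta)\theta_k+\sqrt{2\eta}\,\sigma_k\odot u$ with
$$u\sim\mathcal N(-b\odot G(y+\alpha z_k),I),\qquad b_i=\frac\alpha\tau\sqrt{\frac{\eta d}2}\;r_i^{1-p/2}.$$
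If $\varphi(z_k)\le n^8$ and $\|\mu\|_p^p\le n^5$, then Hölder's inequality, (3) and (6) give
$$\|b\odot u\|_p\le\tfrac13n^{-6}\|r\|_p^{1-p/2}\|u\|_2\le n^{-2}\|u\|_2.$$
In this case the machine performs the step by Lemma 2. Otherwise it stops the chain and reports zeros.

## 4. Federated learning

All machines have the same oracle. Within a round, a machine may adapt its $K$ calls to its own answers. After the round all information is shared. The output is a point of $Q$, and computation that does not involve the oracle is not counted.

### 4.1. The accelerated method

Let $\chi_\mu(v)=\sum_i\int_0^{|v_i|}s\max\{\mu_i,s\}^{p-2}ds$. This function is convex and continuously differentiable.

**Algorithm 1.** Set $x_0=w_0=0$, $\mu_{0,i}=d^{-1/p}$ and $\tau_t=(1-\alpha)^t$. Let $N$ be the largest integer with $\tau_N\ge\tau_*$. For $t=0,\dots,N-1$:

1. Put $y_t=(1-\alpha)x_t+\alpha w_t$.
2. Each machine runs $n^{20}$ local chains for $(y_t,\tau_{t+1},\mu_t)$. The machines communicate and form $\hat g_t$.
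3. Choose $w_{t+1}\in\arg\min_{w\in Q}\{\langle\hat g_t,w\rangle+64n\,\chi_{\mu_t}(w-w_t)\}$.
4. Put $x_{t+1}=(1-\alpha)x_t+\alpha w_{t+1}$ and $\mu_{t+1,i}=\max\{\mu_{t,i},2|w_{t+1,i}|\}$.

The output is $\hat x=\pi_Q(y_{N-1}+\alpha\bar z)$, where $\bar z$ comes from one chain of the last round.

Since $0\in Q$ and $R=1/2$, the scales never exceed 1. The next lemma shows that any growth of the scales lowers the regret of the server, which will keep $\|\mu_t\|_p$ small.

**Lemma 4.** *For arbitrary vectors $\hat g_s$ and every $t\le N$,*
$$\sum_{s<t}\big[\langle\hat g_s,w_{s+1}-x_*\rangle+3\varphi_{\mu_s}(w_{s+1}-w_s)\big]\le Cn^4-\|\mu_t\|_p^p.$$

The proof is in Section 5.4.

### 4.2. Optimal zero-order algorithms

We return to general $M$ and $R$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, $p\in[1,2]$, $0<\varepsilon\le MR$ and $1\le B\le d$. Algorithm 1 achieves $\mathbb Ef(\hat x)-f_*\le\varepsilon$ with*
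$$N=O\Big(B\ln\frac{2d}{\bar\varepsilon}\Big),\qquad K=\tilde O\Big(B^2+\frac{dM^2R^2}{\varepsilon^2B^2}\Big),$$
*and it tolerates noise up to a level*
$$\Delta=\tilde\Omega\Big(\frac{\varepsilon^2}{d^{1/p}MR}\Big).$$
*If also $B\le d^{1/4}\bar\varepsilon^{-1/2}$, then $T=\tilde O(dM^2R^2/\varepsilon^2)$. The hidden factors are powers of $\ln(2d/\bar\varepsilon)$ and do not depend on $p$.*

The proof is in Appendix A.

**Theorem 2.** *Let $p\in[1,2]$, let $Q$ be an $l_p$-ball of diameter $R$, and let $\Delta=0$. Put $\ell=C_1\ln(2dT)$, where $C_1$ is a sufficiently large absolute constant, and suppose that $d\ge N^3\ell^4$. For every randomized method with parameters $N,K,B$ there is a problem satisfying Assumption 1 on which*
$$\mathbb Ef(\hat x)-f_*\ge\frac{cMR}{\ell^5}\left[\min\Big\{\frac1N\sqrt{\frac dK},\ \frac1{N^{5/2}}\Big\}+\min\Big\{1,\sqrt{\frac dT}\Big\}\right].$$

The proof is in Appendix B.

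**Corollary 1.** *Let $Q$ be an $l_p$-ball, $p\in[1,2]$.*

1. *If $d\ge N^3\ell^4$ and $K\ge dN^3$, then the minimax error equals $MR\sqrt{d/(NK\min\{N,B\})}$ up to powers of $\ell$.*
2. *If $d\ge B^3\ell^4$ and $\bar\varepsilon<c\ell^{-5}B^{-5/2}$, then any method that reaches accuracy $\varepsilon$ with $T\le Ad/\bar\varepsilon^2$, where $A\ge1$, has $N\ge cB/(A\ell^{10})$.*

*Proof.* The lower bound in part 1 is Theorem 2. For the upper bound, apply Theorem 1 with $B_0=\max\{1,\lfloor\min\{N,B\}/\ell^C\rfloor\}$ machines and $\bar\varepsilon=\ell^C\sqrt{d/K}/B_0$. If $B_0=1$, no communication is needed and all steps fit into one round. If $\bar\varepsilon>1$, any point of $Q$ will do.

In part 2 we may assume $N\le B$. Then Theorem 2 forces $\bar\varepsilon\ge c\ell^{-5}\sqrt{dB/(NT)}$, which gives the claim. ∎

Table 1 compares methods with $T=\tilde O(d/\bar\varepsilon^2)$.

**Table 1.** Communication rounds, with logarithms omitted.

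| Method | Rounds $N$ | Machines $B$ |
|---|---|---|
| Single-Machine Accelerated SGD [1] | $1$ | $1$ |
| Minibatch Accelerated SGD [1] | $d^{1/(2p)}/\bar\varepsilon$ | up to $d^{1-1/(2p)}/\bar\varepsilon$ |
| Minibatch mirror descent | $1/\bar\varepsilon^2$ | up to $d$ |
| **Theorem 1** | $B$ | up to $\min\{d,\ d^{1/4}\bar\varepsilon^{-1/2}\}$ |
| **Theorem 2** (any method) | at least $B$ | up to $\min\{d^{1/3},\ \bar\varepsilon^{-2/5}\}$ |

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 1

By (6) and the Gibbs variational principle,
$$\tfrac12\mathbb E\varphi(z)-h(z)\ge-\frac1d\ln\int e^{-d\|z\|_2^2/4}dz\ge-2.$$
This proves part 1. It also shows that $\mathbb E\varphi-h+2\ge0$, which together with the monotonicity of $\varphi_\mu$ gives part 3.

For part 2, use the trial vectors $z\mp v$ at the points $y\pm\alpha v$. This changes neither the objective term nor the entropy. Moreover,
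$$\varphi_i(z_i+v_i)+\varphi_i(z_i-v_i)-2\varphi_i(z_i)=\int(|v_i|-|s|)_+\varphi_i''(z_i+s)\,ds\le2\varphi_i(v_i),$$
because a convolution of even unimodal functions is largest at zero.

For part 4, take $z\sim\mathcal N(0,\gamma^2I)$. Then $\mathbb EU\le(f(x)-f_*)/\tau+4$ by (4). Also $\mathbb E\varphi\le\frac12\gamma^2d^{2/p}\le1$ and $-h(z)\le\ln(1/\gamma)\le n$. ∎

### 5.2. Proof of Lemma 2

By Bernstein's inequality, $|P'(0)|\le2n\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $n$. By the Hahn–Banach theorem, this functional is represented by a signed measure $\nu$ on $[-1/2,1/2]$ with total variation $A\le2n$. Its moments satisfy $\nu_1=1$, $\nu_j=0$ for $2\le j\le n$, and $|\nu_j|\le A2^{-n}$ for $j>n$.

Put $b'=n^2b$, so that $|b_i'|\le1$. Given $u$, draw $t\sim|\nu|/A$ and $e\sim\mathcal N(0,I)$. Call the oracle at
$$x_i^\pm=x_i+\gamma\Big(\pm tb_i'u_i+\sqrt{1-(tb_i')^2}\;e_i\Big),$$
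and form
$$D=\frac{A\operatorname{sign}\nu(t)}{2\gamma n^2}\big[\bar f(x^+,\xi)+\delta(x^+)-\bar f(x^-,\xi)-\delta(x^-)\big].$$

Let $u\sim\mathcal N(0,I)$. Expand $\psi(e)=(\bar f+\delta)(x+\gamma e)=\sum_j\psi_jH_j(e)$ in orthonormal Hermite polynomials, indexed by multi-indices $j$. Mehler's formula gives
$$\mathbb E[D\mid u]=\frac1{\gamma n^2}\sum_{|j|\text{ odd}}\nu_{|j|}(b')^j\psi_jH_j(u).$$
The terms with $|j|=1$ sum to $a(u):=\langle b\odot G(x),u\rangle$. The Gaussian Poincaré inequality and $\Delta\le\gamma$ give $\operatorname{Var}\psi\le9d\gamma^2$. So the remaining terms have negligible $L^2$-norm.

For fixed $t,e,\xi$, the part of $D$ that comes from $\bar f$ is odd in $u$ and $(2/n)$-Lipschitz in the Euclidean norm. The part that comes from $\delta$ is at most $2/n$ in absolute value. By Gaussian concentration, clipping $D$ to $[-1,1]$ changes it negligibly in $L^2$. Let $\tilde D$ be the clipped variable and $\tilde a(u)=\mathbb E[\tilde D\mid u]$. Then $\|\tilde a-a\|_{L^2}$ is negligible.

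Now draw $u\sim\mathcal N(0,I)$ and a Poisson variable $m$ with mean 2. Take $m$ conditionally independent copies of $\tilde D$ and accept $u$ with probability $\prod_{i\le m}\frac{1-\tilde D_i}2$. Given $u$, the acceptance probability is $e^{-1-\tilde a(u)}\ge e^{-2}$. Repeating until acceptance produces a law with density proportional to $e^{-\tilde a}$ relative to $\mathcal N(0,I)$.

The required law has density proportional to $e^{-a}$. Since $\|b\odot G(x)\|_2\le1$,
$$\|e^{-\tilde a}-e^{-a}\|_{L^1}\le\|\tilde a-a\|_{L^2}\|e^{1+|a|}\|_{L^2}$$
is negligible. Finally, allowing only $n$ trials with at most $n$ calls each changes the law negligibly. ∎

### 5.3. Proof of Lemma 3

Write $J_k=J(z_k)$. We begin with three estimates.

First, $\sigma_{k,i}^2\in[1/d,1]$ and $J$ is bounded, so every fixed moment of $\|\theta_k\|_2$ is polynomial. The same holds for $\varphi(z_k)\le\|\theta_k\|_2^2$.

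Second, Hölder's inequality gives $\sum_iJ_{k,i}^2r_i^{2-p}\le\Lambda^2\|r\|_p^{2-p}\le\Lambda^2\|r\|_p^p$. Together with (3), (5), (6) and $B\le d$, this yields
$$\eta\sum_i\frac{(\theta_{k,i}+J_{k,i})^2}{\varphi_i''(z_{k,i})}\le C\alpha n^{-10}\big(n^5+\varphi(z_k)\big).\tag{9}$$

Third, regard $\sigma_i$ as a function of $\theta_i$. It varies only where $\mu_i<|z_i|<1$, and there $|(\ln\sigma_i)'|\le\frac12|z_i|^{1-p}$. Hence $|\sigma_i'|\le1/2$ and $|\theta_i(\ln\sigma_i)'|\le n$. Also $\eta|J_{k,i}|\le\sqrt\eta\,\sigma_{k,i}$. Therefore the relative change of $\sigma_i$ along the segment $[\theta_k,\theta_{k+1}]$ is at most $C\sqrt\eta(1+|u_{k,i}|)$.

Let $1+\epsilon_i$ be the maximum of $\sigma_i^2/\sigma_{k,i}^2$ and of its reciprocal on this segment. Then $\epsilon_i\le C\sqrt\eta(1+|u_{k,i}|)$ if $|u_{k,i}|\le c/\sqrt\eta$, and $\epsilon_i\le d$ always. Consequently,
$$\mathbb E[\epsilon_i^2\mid\theta_k]\le C\eta.\tag{10}$$
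Taylor's formula gives
$$\varphi^*(\theta_{k+1})\le\varphi^*(\theta_k)+\langle z_k,\theta_{k+1}-\theta_k\rangle+\sum_i\frac{(1+\epsilon_i)(\theta_{k+1,i}-\theta_{k,i})^2}{2\varphi_i''(z_{k,i})}.\tag{11}$$

**Part 1.** Let $z^\circ$ be the mean of a vector that nearly attains $F(y)$. By Lemma 1 and Jensen's inequality, $U(z^\circ)+\frac12\varphi(z^\circ)\le2n^5$. Put
$$V_k=\varphi(z^\circ)+\varphi^*(\theta_k)-\langle\theta_k,z^\circ\rangle\ge0.$$
W.o.p. all $|u_{k,i}|\le\sqrt{2n}$, and then all $\epsilon_i\le1$. On this event, (11), (9), (7), (6) and the convexity of $\varphi$ and $U$ give
$$V_{k+1}-V_k\le-\eta\big[\tfrac12\varphi(z_k)+U(z_k)\big]+C\eta n^5+X_k,\qquad X_k=\sqrt{2\eta}\,\langle\sigma_k\odot(z_k-z^\circ),u_k\rangle.$$
Conditionally on the past, $X_k$ is a centred Gaussian with variance $s_k^2\le8\eta(\varphi(z_k)+\varphi(z^\circ))$. By the maximal inequality for exponential martingales, w.o.p.
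$$\sum_{j<k}X_j\le\frac1{32}\sum_{j<k}s_j^2+16n\quad\text{for all }k.$$
Since $\eta S\le2n$, summation gives $V_k+\eta\sum_{j<k}U(z_j)\le Cn^6$. As $\eta S\ge n$, it follows that $U(\bar z)\le Cn^5$.

Young's inequality and $\varphi(2z)\le4\varphi(z)$ give $\langle\theta_k,z^\circ\rangle\le\frac12\varphi^*(\theta_k)+2\varphi(z^\circ)$. So $\varphi^*(\theta_k)\le Cn^6$, and $\varphi(z_k)\le Cn^7$ by (5). The exceptional event contributes negligibly to $\mathbb E\varphi(z_k)$, because the moments are polynomial.

**Part 2.** Fix a random vector $z'$ with $\mathcal E':=\mathcal E_{y+\alpha v}(z')\le2n^5$. For a random vector $\theta$, let $\mathcal C(\theta)$ be the maximum of $\mathbb E\langle\theta,z'\rangle$ over all couplings.

We use the theorems of Brenier and McCann [23, Chapters 2 and 4]. Suppose that $\theta$ and $z'$ have densities $\varrho,\varrho'$ and finite second moments. Then there is a convex function $\Psi$ such that $\nabla\Psi(\theta)$ has the law of $z'$ and
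$$\mathcal C(\theta)=\mathbb E\Psi(\theta)+\mathbb E\Psi^*(z'),\qquad \varrho=\varrho'(\nabla\Psi)\det\nabla^2\Psi\quad\varrho\text{-a.e.}$$
Both expectations are finite, and $\nabla^2\Psi$ is the absolutely continuous part of the distributional Hessian. For finite entropies it follows that $\frac1d\mathbb E\ln\det\nabla^2\Psi(\theta)=h(z')-h(\theta)$.

*The noise step.* Let $Y_0=(1-\eta)\theta_k-\eta J_k$ and $Y_t=Y_0+\sqrt2\,\sigma_k\odot W_t$, where $W$ is an independent Brownian motion. We may identify $Y_\eta$ with $\theta_{k+1}$. We claim that
$$\mathcal C(\theta_{k+1})\ge\mathcal C(Y_0)+\eta\big[1+h(z')-h(z_{k+1})-C\sqrt\eta\big].\tag{12}$$

The function $t\mapsto\mathcal C(Y_t)$ is non-decreasing, since $Y$ is a martingale. Fix a point $t\in(0,\eta)$ of differentiability and take $\Psi$ for $Y_t$. It is finite everywhere, because $Y_t$ has a positive density. For $s<t$, Young's inequality and the heat equation, applied conditionally on $\theta_k$, give
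$$\mathcal C(Y_t)-\mathcal C(Y_s)\ge\mathbb E\Psi(Y_t)-\mathbb E\Psi(Y_s)\ge\int_s^t\mathbb E\sum_i\sigma_{k,i}^2\,\partial_{ii}\Psi(Y_{t'})\,dt'.$$
Here we dropped the singular part of the Hessian, which is non-negative. Divide by $t-s$, let $s\uparrow t$, and apply Fatou's lemma to the Gaussian densities. With $H_k=\nabla^2\varphi(z_k)$ and the inequality $\lambda\ge1+\ln\lambda$ for eigenvalues, we obtain
$$\frac d{dt}\mathcal C(Y_t)\ge\frac1d\mathbb E\operatorname{tr}\big(H_k\nabla^2\Psi(Y_t)\big)\ge1+\frac1d\mathbb E\ln\det H_k+h(z')-h(Y_t).\tag{13}$$

Next, $h(Y_t)-h(Y_\eta)=h(Y_t\mid Y_\eta)-h(Y_\eta\mid Y_t)$. Bound the first conditional entropy above by the cross-entropy with the Gaussian of mean $Y_\eta$ and variances $2(\eta-t)\sigma_{k+1,i}^2$. Bound the second below by conditioning also on $\theta_k$. With $\tilde u=(W_\eta-W_t)/\sqrt{\eta-t}$, (10) gives
$$h(Y_t)-h(Y_\eta)\le\frac1{2d}\sum_i\mathbb E\Big[\ln\frac{\sigma_{k+1,i}^2}{\sigma_{k,i}^2}+\tilde u_i^2\frac{\sigma_{k,i}^2}{\sigma_{k+1,i}^2}-1\Big]\le C\sqrt\eta.$$
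A change of variables and (10) also give
$$h(Y_\eta)=h(z_{k+1})+\frac1d\mathbb E\ln\det H_{k+1}\le h(z_{k+1})+\frac1d\mathbb E\ln\det H_k+C\sqrt\eta.$$
Substituting these bounds into (13) and integrating proves (12).

*The full step.* Couple $\theta_k$ and $z'$ optimally. Then
$$\mathcal C(Y_0)\ge(1-\eta)\mathcal C(\theta_k)-\eta\mathbb E\langle J_k,z'\rangle.$$
Take expectations in (11) and use (9), (10), the Cauchy–Schwarz inequality and part 1. Since $\sqrt\eta\le2\alpha n^{-6}$,
$$\mathbb E\varphi^*(\theta_{k+1})\le\mathbb E\varphi^*(\theta_k)-\eta\mathbb E\langle z_k,\theta_k+J_k\rangle+\eta(1+C\alpha n^{-2}).$$
Moreover, $\langle z_k,\theta_k\rangle=\varphi(z_k)+\varphi^*(\theta_k)$, and by (7),
$$\langle J_k,z'-z_k\rangle\le U(z'+v)-U(z_k)-\langle J_k,v\rangle+\alpha n^{-9}\|z'+v-z_k\|_p.$$
By (6), $\mathbb E\|z'\|_p+\mathbb E\|z_k\|_p\le Cn^8$. Put $\mathcal D_k=\mathbb E\varphi(z')+\mathbb E\varphi^*(\theta_k)-\mathcal C(\theta_k)\ge0$. Combining these relations with (12), we get
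$$\mathcal D_{k+1}\le(1-\eta)\mathcal D_k+\eta\Big[\mathcal E'-\langle\mathbb EJ_k,v\rangle-\mathbb E(U+\varphi)(z_k)+h(z_{k+1})-2+\frac{C\alpha}n+\alpha\|v\|_p\Big].$$

*Summation.* Unroll this recursion with the weights $\omega_k=\eta(1-\eta)^{S-1-k}$. By (8), $\sum_{k<S}\omega_k\mathbb EJ_k=g$. The quantities $(1-\eta)^S\mathcal D_0$ and $1-\sum_{1\le k<S}\omega_k$ are negligible.

For $k\ge1$ we have $|h(z_k)|\le Cn$. The upper bound follows from the second moment. The lower bound follows by conditioning on $\theta_{k-1}$ and using $H_k\preceq dI$. Since $\omega_{k-1}=(1-\eta)\omega_k$,
$$\sum_{k<S}\omega_kh(z_{k+1})\le\sum_{1\le k<S}\omega_kh(z_k)+C\eta n.$$
Using $\mathcal D_S\ge0$ and $\mathcal E_y(z_k)\ge F(y)$ for $k\ge1$, we conclude that
$$F(y)\le\mathcal E'-\langle g,v\rangle+\alpha(1+\|v\|_p).$$
It remains to take the infimum over $z'$.

**Part 3.** Let $B'=n^{20}B$ and $\varkappa^2=8n/B'=16\alpha n^{-19}$. Let $\hat g'$ be an independent copy of $\hat g$. By symmetrization and Hoeffding's inequality, w.o.p. each $(\hat g_i-\hat g_i')^2/\varkappa^2$ is at most the average of $\theta_{S,i}^2$ over all $2B'$ chains.

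The function $s\mapsto\varphi_i^*(\sqrt s)$ is increasing, and it is convex because $(\varphi_i^*)'$ is convex on $[0,\infty)$. Hence, by part 1 and (5), w.o.p. $\varphi^*((\hat g-\hat g')/\varkappa)\le n^8$. Jensen's inequality in $\hat g'$ and the moment bounds show that $\mathbb E\big(\varphi^*((\hat g-g)/\varkappa)-n^8\big)_+$ is negligible. So w.o.p. $\varphi^*((\hat g-g)/\varkappa)\le2n^8$.

The same convexity now gives $\varphi^*(\hat g-g)\le2\varkappa^2n^8\le\alpha$. For $\|v\|_p\le1$, Young's inequality gives $\langle\hat g-g,v\rangle\le\varkappa(2n^8+n)\le\sqrt\alpha$. ∎

### 5.4. Proof of Lemma 4

Fix a coordinate and omit its index. Put $v_s=w_{s+1}-w_s$, $r_s=\max\{\mu_s,|v_s|\}$ and $\lambda_s=r_s^{p-2}$ for $s<t$, and set $\lambda_t=0$. Since $|w_s|\le\mu_s/2$,
$$\mu_s\le r_s\le\tfrac12(\mu_s+\mu_{s+1}),\qquad|w_{s+1}|\le\tfrac32r_s.$$
In particular, $\lambda_s$ is non-increasing.

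By the optimality condition in step 3, $\sum_{s<t}\langle\hat g_s,w_{s+1}-x_*\rangle$ is at most $64n$ times the sum over coordinates of
$$\sum_{s<t}\lambda_sv_s(x_*-w_{s+1})=\sum_{s=1}^t(\lambda_{s-1}-\lambda_s)\Big(x_*w_s-\frac{w_s^2}2\Big)-\frac12\sum_{s<t}\lambda_sv_s^2.$$
The equality is summation by parts.

For $s<t$ we have $(\lambda_{s-1}-\lambda_s)|w_s|\le\frac32r_{s-1}^{p-1}\ln(r_s/r_{s-1})$. Adding the term $s=t$ gives
$$\sum_{s=1}^t(\lambda_{s-1}-\lambda_s)|w_s|\le\tfrac32n\mu_t^{p-1}.$$
If $\mu_s>\mu_{s-1}$, then $|w_s|=\mu_s/2$, and
$$(\lambda_{s-1}-\lambda_s)w_s^2\ge\Big[\Big(\frac{\mu_{s-1}+\mu_s}2\Big)^{p-2}-\mu_s^{p-2}\Big]\frac{\mu_s^2}4\ge\frac{2-p}{16}(\mu_s^p-\mu_{s-1}^p).$$

Sum over coordinates, using $2-p\ge1/n$, $\|x_*\|_p\le1/2$, $\|\mu_0\|_p=1$ and (5). This gives
$$\sum_{s<t}\langle\hat g_s,w_{s+1}-x_*\rangle\le64n^2\|\mu_t\|_p^{p-1}-2\|\mu_t\|_p^p+2-32\sum_{s<t}\varphi_{\mu_s}(v_s).$$
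Finally, $64n^2a^{p-1}\le a^p+(64n^2)^2$ for all $a>0$. ∎

## 6. Conclusion

With a two-point oracle, local steps and parallel machines can be used together in every $l_p$-geometry, $1\le p\le2$. About $B$ rounds give a linear speedup on $B$ machines, and in the range of Corollary 1 this number cannot be reduced by more than logarithmic factors. We have not determined the optimal rate outside that range. We also do not know whether Theorem 1 holds under a mean-square Lipschitz condition alone.

# APPENDIX

## A. Proof of Theorem 1

First suppose that all chains follow (8) exactly. Put $P_t=F_{\tau_t,\mu_t}(x_t)$. We show by induction that w.o.p., for all $t\le N$,
$$P_t+\|\mu_t\|_p^p\le n^5/20.\tag{A.1}$$
For $t=0$ this follows from Lemma 1, which gives $P_0\le3n$.

Assume (A.1) at time $t$. Write $F=F_{\tau_{t+1},\mu_t}$, $\varphi=\varphi_{\mu_t}$ and $v_t=w_{t+1}-w_t$. Lemma 1 and (6) give
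$$F(x_t)\le2P_t,\qquad F(y_t)\le2F(x_t)+2n,\qquad F(y_t-\alpha v_t)\le2F(y_t)+2n,\qquad F(x_*)\le2n.$$
All four values are at most $n^5$, so Lemma 3 applies conditionally on the past. Let $g_t$ be the conditional mean of $\hat g_t$.

Apply part 2 of Lemma 3 with $v=x_t-w_t$ and with $v=(x_*-y_t)/\alpha$. Adding the results with weights $1-\alpha$ and $\alpha$ gives
$$F(y_t)\le(1-\alpha)F(x_t)+\alpha F(x_*)+\langle g_t,w_t-x_*\rangle+C\alpha.$$
The same part holds for all admissible $v$ at once, so we may also use it with the random vector $v=-v_t$. Since $x_{t+1}=y_t+\alpha v_t$, Lemma 1 then gives
$$F(x_{t+1})\le F(y_t)+\langle g_t,v_t\rangle+2\varphi(v_t)+C\alpha.$$
By Lemma 1 again, $P_{t+1}\le F(x_{t+1})$ and $(1-\alpha)F(x_t)\le P_t$. By part 3 of Lemma 3, w.o.p. $\langle g_t-\hat g_t,v_t\rangle\le\alpha+\varphi(v_t)$. Therefore
$$P_{t+1}\le P_t+\langle\hat g_t,w_{t+1}-x_*\rangle+3\varphi(v_t)+Cn\alpha+Z_t,\qquad Z_t=\langle g_t-\hat g_t,w_t-x_*\rangle.$$

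Stop the process when (A.1) first fails. The $Z_t$ are martingale differences with polynomial second moments, and $|Z_t|\le\sqrt\alpha$ w.o.p. Clipping them at $\sqrt\alpha$ changes their conditional means negligibly. Since $N\alpha\le n$, Azuma's inequality shows that w.o.p. all their partial sums are at most $Cn$. Summing over $t$ and applying Lemma 4 gives
$$P_{t+1}+\|\mu_{t+1}\|_p^p\le Cn^4\le n^5/20.$$
This completes the induction.

In the last round $\tau_N\le2\tau_*$. By (4) and part 1 of Lemma 3, w.o.p.
$$f(\hat x)-f_*\le\tau_NU(\bar z)\le C\tau_*n^5\le\varepsilon/2.$$

W.o.p., every step of every chain meets the condition of Lemma 2, and the number of steps is polynomial. Coupling step by step, we can make the implemented run coincide with the exact run w.o.p. The error never exceeds $1/2$, so $\mathbb Ef(\hat x)-f_*\le\varepsilon$.

Finally, $N\le2nB$ and $K\le n^{22}S=\tilde O(B^2+d/(\varepsilon B)^2)$, and the admissible noise is $\varepsilon^2n^{-21}d^{-1/p}$. Rescaling gives the theorem. ∎

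## B. Proof of Theorem 2

The notation of this appendix is independent of Sections 3 and 5. Here $\|\cdot\|$ is the Euclidean norm.

### B.1. Learning one direction

**Lemma 5.** *Let $v$ be uniform on the unit sphere of $\mathbb R^D$, $D\ge3$. Let $Y_k=a_k(v;Y_1,\dots,Y_{k-1})+\zeta_k$ for $k\le K$, where the $\zeta_k$ are independent standard Gaussians and each $a_k$ is $\Gamma$-Lipschitz in $v$. For any $e=e(Y)$ with $\|e\|\le1$, with probability at least $1-\exp(-\ell)$,*
$$|\langle v,e\rangle|\le C\sqrt\ell\,\big(D^{-1/2}+\Gamma\sqrt K/D\big).$$

*Proof.* Let $s=2\lceil\ell/2\rceil$ and $Z=\langle v,e\rangle$. The spherical gradient of the log-likelihood is $X=\sum_k\zeta_k\nabla a_k$.

For fixed vectors $x,y$, Gaussian hypercontractivity gives $(\mathbb E\|x+\zeta_ky\|^s)^{2/s}\le\|x\|^2+(s-1)\|y\|^2$. By induction and Minkowski's inequality, $\|X\|_{L^s}\le\Gamma\sqrt{sK}$.

For fixed $Y$, the spherical Laplacian of $Z$ is $-(D-1)Z$. Integration by parts on the sphere gives
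$$(D-1)\mathbb EZ^s=(s-1)\mathbb E\big[Z^{s-2}\|\nabla Z\|^2\big]+\mathbb E\big[Z^{s-1}\langle\nabla Z,X\rangle\big].$$
By Hölder's inequality, $(D-1)\|Z\|_{L^s}^2\le s+\|Z\|_{L^s}\Gamma\sqrt{sK}$. Solve for $\|Z\|_{L^s}$ and apply Markov's inequality. ∎

### B.2. The hard problem

Put
$$m=N+1,\quad a=\frac1{\sqrt m},\quad\rho=\frac1m,\quad\beta=\frac a{4m},\quad\theta=\frac\beta{160\rho}=\frac a{640},\quad\theta_0=\frac\beta\ell,\quad\nu=\frac\ell{\sqrt d}.$$
Let $v_1,\dots,v_m$ be a uniformly random orthonormal frame and $u_i=\langle v_i,x\rangle$. Let $P_j$ be the projection onto $E_j=\{v_1,\dots,v_{j-1}\}^\perp$.

*The chain.* Set $s_0=-a$ and
$$s_i=\max_{0\le\lambda\le1}\Big\{(1-\lambda)s_{i-1}+\lambda(u_i-i\beta)+\frac\beta4\lambda(1-\lambda)\Big\},\qquad A_i=a(s_i+5a)\ge4\rho.$$
The value $s_i$ exceeds $\max\{s_{i-1},u_i-i\beta\}$ by at most $\beta/16$. It equals this maximum when the two arguments differ by at least $\beta/4$.

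*The wall.* Set
$$W_j(x)=\min_{b\in\mathbb R^j}\Big\{\Big(\rho^2+\Big\|x-\sum_{i\le j}b_iv_i\Big\|^2\Big)^{1/2}+\theta_0\|b\|_1\Big\}.$$
Let $t$ be the value of the square root at the unique minimizer. The optimality conditions are
$$b_i=\operatorname{sign}(u_i)(|u_i|-\theta_0t)_+,\qquad t^2=\rho^2+\|P_{j+1}x\|^2+\sum_{i\le j}\min\{|u_i|,\theta_0t\}^2.$$
They give $|t(x)-t(x')|\le\|x-x'\|+\theta_0\sqrt m\,|t(x)-t(x')|$, so $t$ is 2-Lipschitz.

*The objective.* Put $g_j=\Pi(A_j,W_j)$ and $g=g_m$, where
$$\Pi(A,W)=\max_{0\le\lambda\le1}\{(1-\lambda)A+\lambda W+\lambda(1-\lambda)(A+W)/3\}.$$
The function $\Pi$ is convex and non-decreasing, so each $g_j$ is convex. It equals $\max\{A,W\}$ when one argument is at least twice the other. Its partial derivatives $\Pi_1,\Pi_2$ lie in $[0,1]$ and are $C$-Lipschitz functions of $W/(A+W)$.

At the unit vector $x^\circ=-a\sum_iv_i$ we have $W_m\le2\rho$ and $A_m\le(4+\frac1{64})\rho$. If $|u_m|\le\beta$, then $A_m\ge4.5\rho$. Hence
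$$g(x)-g(x^\circ)\ge\rho/3\quad\text{whenever }|u_m|\le\beta.\tag{B.1}$$

*The masking functions.* Define the norm $\omega(z)=\min_{\tilde z}\{\theta\|\tilde z\|+\nu\|z-\tilde z\|_1\}$, and let $\tilde z$ denote a measurably chosen minimizer. Put
$$h_i(x)=\big(\beta/2-i\beta-s_{i-1}(x)-\omega(P_ix)\big)_+.$$
The function $h_i$ depends only on $v_1,\dots,v_{i-1}$. Noise along $h_i$ prevents a machine from learning $v_i$ by differentiating along directions it already knows.

*The realizations.* Call the frame *good* if $\|x^\circ\|_\infty\le\nu/2$ and $\|v_i\|_\infty\le\nu/2$ for all $i$. Let $[x]$ be the projection of $x$ onto the cube $[-\nu,\nu]^d$.

On the cube, $\|b\|\le\|x\|\le\ell$ and $\nabla W_m=(x-\sum b_iv_i)/t$ with $t\ge\rho$. So for a good frame, $\|\nabla g\|_\infty\le L:=2\ell m^{3/2}\nu$ there. Writing $g$ on the cube as the maximum of its tangent planes shows that $g([x])+L\|x-[x]\|_1$ is convex on $\mathbb R^d$ and $L$-Lipschitz in $l_1$.

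A subgradient $y$ of $\omega$ has $\|y\|\le\theta$ and $\|y\|_\infty\le\nu$, so $\|P_iy\|_\infty\le2\nu$. Thus each $h_i$ is $3\nu$-Lipschitz in $l_1$.

With $\kappa=\min\{m^{-3/2},\ell^{-1}\sqrt{d/K}\}$, define
$$f(x,\xi)=\kappa\big(g([x])+L\|x-[x]\|_1\big)+\frac{\langle\zeta,[x]\rangle}{\sqrt d}+\frac1m\sum_{i\le m}\zeta_i'h_i([x])+\xi_0.$$
The coordinates of $\zeta$ and $\zeta'$ are independent standard Gaussians conditioned to lie in $[-\ell,\ell]$. The independent variable $\xi_0$ is uniform on a long symmetric interval.

For a good frame, the mean is convex and every realization is $6\ell\nu$-Lipschitz in $l_1$. Let $Q$ be the $l_p$-ball of radius $\nu d^{1/p}$, which contains the cube. Then Assumption 1 holds with $M=6\ell\nu d^{1/q}$, and
$$MR=12\ell^3.\tag{B.2}$$

Apart from $\xi_0$ and the known term $\kappa L\|x-[x]\|_1$, the realizations are uniformly bounded. As the interval for $\xi_0$ grows, a pair of answers can therefore be simulated from its difference with arbitrarily small error in total variation. So we may assume that all queries lie in the cube and that only differences are returned.

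### B.3. Information available in one round

Fix $j$ and write $z=P_jx$. Call $x$ *$j$-safe* if
$$|u_i|\le\omega(z)/2\ \text{ for }i\ge j,\qquad |u_i|\le\theta_0\|z\|/2\ \text{ for }i>j.$$
Note that $\omega(z)\le\theta\|z\|$.

**Lemma 6.** *If $x$ is $j$-safe, then $g(x)=g_j(x)$ and $h_i(x)=0$ for all $i>j$.*

*Proof.* For $W_j$ we have $t\ge0.9\|z\|$, so $|u_i|\le\theta_0t$ for $i>j$. The optimality conditions then give $W_m=W_j$.

If $\|z\|\le12\rho$, then $|u_i|\le\beta/8$ for $i\ge j$. So $s_j\ge u_i-i\beta+\beta/4$ for $i>j$, and $s_m=s_j$. The same conclusion holds if $s_j\ge\theta\|z\|$. In the remaining case $s_j\le s_m\le\theta\|z\|+a/64$, and
$$A_j\le A_m\le\theta\|z\|+5.02\rho\le0.45\|z\|\le W_j/2.\tag{B.3}$$
Then $g=g_j=W_j$.

For $i>j$ we have $\omega(P_ix)\ge(1-\theta\sqrt m)\omega(z)\ge|u_{i-1}|$. Together with $s_{i-1}\ge u_{i-1}-(i-1)\beta$, this gives $h_i=0$. ∎

Now fix $v_1,\dots,v_{j-1}$ and a query $(x,x')$, and let $z'=P_jx'$. The values $g_j(x)$ and $g_j(x')$ depend on $v=v_j$ only through $\langle v,z\rangle$ and $\langle v,z'\rangle$. Their difference therefore defines a function $\mathsf D(v)$ on the convex set
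$$\mathcal V=\{v\in E_j:\ \|v\|\le1,\ |\langle v,e\rangle|\le\theta\|e\|\text{ for }e=z,\,z',\,z-z'\}.$$

**Lemma 7.** *On $\mathcal V$, the function $\mathsf D$ is Lipschitz with constant $C\big(a\|x-x'\|+|h_j(x)-h_j(x')|\big)$.*

*Proof.* Every point of $\mathcal V$ has the same inner products with $z,z'$ as some unit vector of $\mathcal V$. So it suffices to bound the gradient at unit vectors. With $\lambda$ the maximizer in the definition of $s_j$,
$$\nabla_vg_j(x)=a\Pi_1\lambda z-\Pi_2b_jz/t.$$
Put $\epsilon=\|x-x'\|$ and mark values at $x'$ by primes. The functions $A_j$ and $W_j$ are 1-Lipschitz, so $|\Pi_i-\Pi_i'|\le C\epsilon/t$, where $t\ge\max\{\rho,0.9\|z\|\}$.

For the second term,
$$|b_j|\le2\theta t,\qquad |b_j-b_j'|\le3\theta\epsilon,\qquad \|z\|/t\le2,\qquad \|z/t-z'/t'\|\le5\epsilon/t.$$
Hence it changes by at most $C\theta\epsilon$ between $x$ and $x'$.

The first term vanishes when $\|z\|\ge12\rho$. Indeed, either $s_{j-1}\ge\theta\|z\|$ and $\lambda=0$, or $A_j\le W_j/2$ as in (B.3) and $\Pi_1=0$. So its norm never exceeds $12a\rho$, which settles the case $\epsilon\ge\rho$.

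If $\epsilon<\rho$, we may assume $\|z\|,\|z'\|\le13\rho$. Then $|u_j|+\omega(z)\le\beta/4$, and consequently
$$\lambda=\operatorname{clip}_{[0,1]}\Big(\frac2\beta\big(u_j+\omega(z)+h_j(x)\big)-\frac12\Big).$$
When $h_j(x)=0$, both sides are zero. The same formula holds at $x'$, so
$$|\lambda-\lambda'|\le\frac2\beta\big(2\theta\epsilon+|h_j(x)-h_j(x')|\big).$$
Since $a\rho/\beta=4$, the claimed bound follows. ∎

### B.4. Completion of the proof

Define an auxiliary run of the method. In round $j$, a query $(x,x')$ receives the answer
$$\kappa\,\mathsf D(\pi_{\mathcal V}v_j)+\frac{\langle\zeta,x-x'\rangle}{\sqrt d}+\frac1m\sum_{i\le j}\zeta_i'\big(h_i(x)-h_i(x')\big),$$
where $\pi_{\mathcal V}$ is the Euclidean projection and the Gaussians are not conditioned. The first $j$ rounds of this run do not involve $v_{j+1},\dots,v_m$.

Condition on the seeds of the method, on $v_1,\dots,v_{j-1}$ and on the noise before round $j$. Then $v_j$ is uniform on the sphere of $E_j$. The noise in an answer has a standard deviation $\varsigma$ that is determined by the query, and
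$$\varsigma\ge\max\{\|x-x'\|/\sqrt d,\ |h_j(x)-h_j(x')|/m\}.$$
Queries with $x=x'$ can be ignored. Divide the other answers by $\varsigma$. By Lemma 7 and $d\ge m^3$, the answers seen by one machine in round $j$ satisfy Lemma 5 with $\Gamma=C\kappa\sqrt{d/m}$.

Hence, for any vector $e$ computed by this machine in round $j$, with probability at least $1-\exp(-\ell)$,
$$|\langle v_j,e\rangle|\le C\sqrt\ell\,\Big(\frac1{\sqrt d}+\kappa\sqrt{\frac K{dm}}\Big)\|e\|\le\frac\theta2\|e\|.$$
For $i>j$, condition also on $v_j$ and on the noise of round $j$. Lemma 5 with no observations then gives, with the same probability,
$$|\langle v_i,e\rangle|\le C\sqrt{\ell/d}\,\|e\|\le\frac{\theta_0}2\|e\|.$$
Both bounds use $d\ge N^3\ell^4$.

Apply them to the vectors $z,z',z-z',\tilde z,\tilde z'$ of every query. Apply the second bound also to $v_m$ and $[\hat x]$, whose norm is at most $\ell$. By a union bound, the following hold together with probability at least $3/4$:

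- the frame is good, and all Gaussian coordinates lie in $[-\ell,\ell]$;
- for every query of round $j$, both points are $j$-safe and $v_j\in\mathcal V$;
- $|\langle v_m,[\hat x]\rangle|\le\beta$.

Couple the conditioned Gaussians with the unconditioned ones so that they agree whenever the latter lie in $[-\ell,\ell]$. On the event above, Lemma 6 shows that the auxiliary run coincides with the true run. By (B.1), its error is at least $\kappa\rho/3$. So for some good frame the expected error is at least $\kappa\rho/6$. Together with (B.2), this gives the first term of the theorem.

For the second term, take $v$ uniform on the sphere, $\kappa'=\ell^{-2}\min\{1,\sqrt{d/T}\}$, and
$$f(x,\xi)=\kappa'\big(\langle v,[x]\rangle+\nu\|x-[x]\|_1\big)+\langle\zeta,[x]\rangle/\sqrt d+\xi_0.$$
When $\|v\|_\infty\le\nu$, Assumption 1 holds with the same $M$, and $f(-v)=-\kappa'$. Order all $T$ calls into one sequence, couple the Gaussians as before, and apply Lemma 5 with $\Gamma=\kappa'\sqrt d$. With probability at least $3/4$, the coupling succeeds, $\|v\|_\infty\le\nu$ and $|\langle v,[\hat x]\rangle|\le C\ell^{-1/2}\le1/2$. So for some admissible $v$ the expected error is at least $\kappa'/4$.

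Taking the harder of the two problems and rescaling to the given $M$ and $R$ proves the theorem. ∎
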